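\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\pr}{\operatorname{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rM}{{\rm M}}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\bzero}{{\bf 0}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mR}{\mathcal{R}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf Sharp abundance bounds and minimax estimation for logistic capture--recapture models with behavioral response and arbitrary heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
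Capture probabilities in a closed population vary with time, with earlier capture, and among individuals. However, abundance estimators that allow for all three effects restrict or approximate the heterogeneity, and Chao's nonparametric lower bound can fail under a behavioral response. We study the logistic model with an additive individual effect whose distribution is arbitrary. First, we show that the time effects and an enduring behavioral effect are identified, in closed form, from four capture occasions, and that three are not enough. Second, for any behavioral memory whose effects are known or identified, we find all abundances compatible with the expected counts. This gives an explicit sharp lower bound. With an enduring response, $K\ge4$ occasions and generic parameter values, the abundance is identified whenever there are at most $K-1$ latent classes, about twice as many as without a response. Third, assuming a known lower limit on catchability and a compact parameter set, we obtain the exact limiting minimax relative error and an estimator that attains it. An enduring response of either sign strictly reduces this error, and we determine how strong the response must be for the reduction to occur. For the enduring response we also give a finite-sample lower confidence limit that approaches the sharp bound at the root-$N$ rate.
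\end{abstract}

\section{Introduction}
\label{sec:intro}

Capture--recapture experiments estimate the abundance $N$ of a closed population from the capture histories of the individuals caught on $K$ occasions. Since Otis et al.\ (1978), models for these data have been classified according to whether the capture probability depends on time ($t$), on a behavioral response to earlier capture ($b$), and on individual heterogeneity ($h$). The model $\rM_{htb}$ with all three effects is the most realistic and the hardest to analyze. Trap happiness and heterogeneity both produce an excess of recaptures, while a fall in the number of new individuals may reflect depletion, heterogeneity, or a time trend.

One approach assumes that recorded covariates explain all of the heterogeneity. This gives the logistic model of Huggins (1989) and Alho (1990), for which Liu et al.\ (2017) developed empirical likelihood inference. Liu et al.\ (2022) added behavioral effects. They found that the likelihood of $N$ can be almost flat under $\rM_{htb}$, and they stabilized it with a penalty that shrinks the estimate toward the lower bound of Chao (1987). They also pointed out that omitted covariates can make the estimates unreliable. Other treatments of $\rM_{htb}$ use finitely many latent classes (Pledger, 2000; Bartolucci and Pennoni, 2007; Forcina and Bartolucci, 2021) or approximate estimating functions (Chao et al., 2001).

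The effect of arbitrary heterogeneity is well understood when there is no behavioral response. The abundance is not identified (Huggins, 2001; Link, 2003), and a model with $J$ latent classes is identified only if $2J\le K$ (Holzmann et al., 2006; Aleshin-Guendel, 2020). Lower bounds can still be estimated. Chao's bound has been extended to time effects (Rivest and Baillargeon, 2007) and sharpened by moment theory (Mao, 2007; Mao and Lindsay, 2007; Farcomeni and Tardella, 2012). These bounds do not carry over to $\rM_{htb}$. For trap-shy animals, Chao's estimator can exceed $N$ by an arbitrarily large factor; see Section~\ref{sec:num}. To our knowledge, it was not known whether the three effects can be separated under arbitrary heterogeneity, what should replace Chao's bound, or how accurately $N$ can be estimated.

We answer these questions for the logistic model with an additive individual effect. First, we prove that four occasions identify the time effects and an enduring behavioral effect for every heterogeneity distribution. Three occasions do not.

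Second, we determine the identified set of $N$ for any behavioral memory whose effects are known or identified. The expected counts carry exactly $d$ moments of the heterogeneity distribution, where $d$ is the degree of an explicit polynomial. Without a behavioral response $d=K$, whereas with an enduring response $d=2K-1$ for generic parameter values. Thus the response, usually regarded as a nuisance, adds information about $N$. Heterogeneity can help in turn. If the response may differ from one occasion to the next, the size of a homogeneous population is not identified, but that of a population with between $2$ and $K-2$ latent classes generically is.

Third, we develop inference. Suppose that the effects are identified and lie in a compact set, and that catchability has a known positive lower limit. We prove that the minimax value of $\E|\widehat N/N-1|$ converges, as the population grows, to
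\[
\sech\Bigl(2\sum_{i=1}^d\artanh\sqrt{p_i}\Bigr).
\]
For generic parameters of $\rM_{htb}$, the $p_i$ are the $K$ first-capture and $K-1$ recapture probabilities of an individual at the lower limit. The bound is attained without knowing the time or behavioral effects. As an enduring response shrinks to zero, its benefit disappears in steps, which we locate. For $\rM_{htb}$ with $K\ge 4$ we also give a lower confidence limit that needs no restriction on catchability and is valid for every $N$.

Several of our tools come from other fields. Eliminating an individual effect through linear relations among history probabilities goes back to Rasch (1960), and was developed for panel data by Bonhomme (2012) and Honor\'e and Weidner (2020). Dobronyi et al.\ (2026) reduced dynamic logit models to truncated moment problems. They and Dano (2023) computed the span of the history probabilities in autoregressive models, and Proposition~\ref{prop:span} extends that computation to arbitrary memory. Our problem differs in that the all-zero history is unobserved, the memory is unbounded, and the target is the total mass of the mixing measure. Chebyshev approximation paired with moment matching was used for the support size of a distribution by Wu and Yang (2019). We use the classical Chebyshev functions with prescribed poles (Borwein and Erd\'elyi, 1995).

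Section~\ref{sec:id} introduces the model and gives the identification results. Section~\ref{sec:inf} treats confidence sets and minimax estimation. Section~\ref{sec:num} evaluates the formulas numerically, and Section~\ref{sec:con} discusses their scope. Proofs are in the supplementary material at the end of the paper.

\section{Identification}
\label{sec:id}

Let $K\ge2$. The $N$ individuals are independent, and each has an unobserved catchability $U\in(0,\infty)$ with an arbitrary distribution $G$. Let $J\in\{1,2,\dots,\infty\}$ be the number of support points of $G$. The capture indicators $D_1,\dots,D_K$ satisfy
\begin{equation}
\label{eq:model}
\pr(D_k=1\mid U=u,D_1=h_1,\dots,D_{k-1}=h_{k-1})=\frac{\lambda_ku}{1+\lambda_ku},
\end{equation}
where $\lambda_k=\lambda_k(h_1,\dots,h_{k-1})>0$. We set $\lambda_1=1$, so that $U$ is the odds of capture on the first occasion. The collection of all multipliers $\lambda_k$ is denoted by $\theta$ and ranges over a set $\Theta$. The Huggins--Alho model is the special case in which $\log U$ is a linear function of recorded covariates.

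Table~\ref{tab:model} lists the main examples. Under an enduring response, $a_k$ is the multiplier for an unmarked individual and $b_k$ that for a marked one, with $a_1=1$. Model $\rM_{htb}$ has $b_k=ca_k$, where $c>1$ means trap happiness and $c<1$ trap shyness. Model $\rM_{htb}^+$ leaves the $b_k$ free.

\begin{table}[ht]
\centering
\caption{Special cases of model~\eqref{eq:model}. Here $f_k=1$ if the individual was caught before occasion $k$ and $f_k=0$ otherwise, and $h_0=0$. The degree $d$ is defined in Section~\ref{sec:bound}.}
\label{tab:model}
\medskip
\begin{tabular}{lll}
\toprule
Model & $\lambda_k$ & Generic value of $d$\\
\midrule
$\rM_h$ & $1$ & $K$\\
$\rM_{ht}$ & $a_k$ & $K$\\
$\rM_{hb}$ & $c^{f_k}$ & $2K-1$\\
$\rM_{htb}$ & $a_kc^{f_k}$ & $2K-1$\\
$\rM_{htb}^+$ & $a_k^{1-f_k}b_k^{f_k}$ & $2K-1$\\
$\rM_{htb}$ with an ephemeral effect & $a_kc^{f_k}\gamma^{h_{k-1}}$ & $3K-3$\\
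\bottomrule
\end{tabular}
\end{table}

Given $U=u$, a history $h\in\{0,1\}^K$ has probability
\[
P_\theta(h\mid u)=\frac{\prod_{k=1}^K(\lambda_ku)^{h_k}}{Q_h(u)},\qquad Q_h(u)=\prod_{k=1}^K(1+\lambda_ku).
\]
We observe the number $n_h$ of individuals with each history $h\ne\bzero$, and write $n=\sum_{h\ne\bzero}n_h$. For a finite nonzero measure $\nu$ on $(0,\infty)$, with total mass $|\nu|$, define
\[
\mu_h(\theta,\nu)=\int P_\theta(h\mid u)\rd\nu(u),\qquad \mu(\theta,\nu)=\{\mu_h(\theta,\nu)\}_{h\ne\bzero}.
\]
The expected counts are $\mu=\mu(\theta,NG)$. A pair $(\theta',\nu')$ with $\theta'\in\Theta$ is \emph{compatible} if $\mu(\theta',\nu')=\mu$. It then gives the same expected value of $n$ and the same distribution of the observed histories, as in Link (2003). A quantity is \emph{identified} if all compatible pairs give it the same value. The \emph{identified set} $\mN$ of the abundance consists of the masses $|\nu'|$ of the compatible pairs.

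\subsection{Time and behavioral effects}

In a subscript, an asterisk denotes summation over that occasion, and occasions beyond the end of the subscript are also summed over. For example, $\mu_{1*0}$ is the expected number of individuals caught on occasion 1 and missed on occasion 3. For $k\ge2$, let $\tau_k$ be the expected number caught on occasions $1$ and $k$ and on no other. Some results use the condition
\begin{equation}
\label{eq:generic}
a_j\ne b_k\quad\text{whenever }2\le k\le j\le K.
\end{equation}
This is what ``generic'' means for an enduring response. Under $\rM_{hb}$ it says only that $c\ne1$.

\begin{theorem}
\label{thm:effects}
Consider model $\rM_{htb}$.
\begin{itemize}
\item[(a)] If $K\ge4$, then for every $\theta$ and every $G$,
\begin{equation}
\label{eq:closed}
c=\frac{\mu_{0011}/\tau_4}{\mu_{01*0}/\tau_2-\mu_{0010}/\tau_3},\qquad
a_k=\frac{\tau_k}{\mu_{1*0}}\Bigl(\frac{\mu_{010}}{\tau_2}+\frac{\mu_{011}}{c\,\tau_3}\Bigr),\quad k=2,\dots,K.
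\end{equation}
In particular, $\theta$ is identified.
\item[(b)] If $K=3$, $J\ge3$ and \eqref{eq:generic} holds, then every $c'$ in a neighborhood of $c$ belongs to a compatible pair.
\end{itemize}
\end{theorem}

The recaptures of the individuals marked on occasion 1 reveal the ratios of $a_2,\dots,a_K$. The individuals first caught on occasion 3 are a less catchable group than those first caught on occasion 2, in a way governed by the first-capture odds. Following both groups to occasion 4 compares those odds with the recapture odds and gives $c$.

To cover other kinds of memory, we state several results under the following condition.

\medskip\noindent{\bf Condition A.} If $\theta,\theta'\in\Theta$ and $\mu_h(\theta,\nu)=\mu_h(\theta',\nu')$ for all histories containing both a 0 and a 1, then $\theta=\theta'$.
\medskip

Formula~\eqref{eq:closed} uses only such histories, so Condition A holds for $\rM_{htb}$ with $K\ge4$. It also holds for any memory with known effects, since $\Theta$ is then a single point.

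\subsection{Sharp bounds for the abundance}
\label{sec:bound}

Let $Q$ be the least common multiple of the polynomials $Q_h$, $h\in\{0,1\}^K$, and write
\[
Q(u)=\prod_{i=1}^d(1+\rho_iu)=1+\sum_{i=1}^dq_iu^i.
\]
Let $\mP_d$ be the space of polynomials of degree at most $d$. Define $\mV(Q)=\{p/Q:p\in\mP_d\}$ and $\mV_0(Q)=\{f\in\mV(Q):f(0)=0\}$.

\begin{proposition}
\label{prop:span}
For any multipliers in model~\eqref{eq:model}, the functions $P_\theta(h\mid\cdot)$, $h\ne\bzero$, span $\mV_0(Q)$. For an enduring response satisfying \eqref{eq:generic}, $Q(u)=\prod_{k=1}^K(1+a_ku)\prod_{k=2}^K(1+b_ku)$ and $d=2K-1$.
\end{proposition}

Hence, given $\theta$, the expected counts are in one-to-one linear correspondence with the moments
\[
m_i=N\int\frac{u^i}{Q(u)}\rd G(u),\qquad i=1,\dots,d.
\]
Explicitly, $\mu={\bf C}(\theta)(m_1,\dots,m_d)^\top$. Row $h$ of ${\bf C}(\theta)$ lists the coefficients of $u,\dots,u^d$ in $Q(u)P_\theta(h\mid u)$, and the matrix has rank $d$. Put $\ell=\lfloor d/2\rfloor$, ${\bf v}=(m_1,\dots,m_\ell)^\top$ and ${\bf H}=(m_{i+j})_{i,j=1}^\ell$, and let ${\bf H}^-$ be the Moore--Penrose inverse. The proposed bound is
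\begin{equation}
\label{eq:Nstar}
N_*=\sum_{i=1}^dq_im_i+{\bf v}^\top{\bf H}^-{\bf v}.
\end{equation}

For $\epsilon>0$, let $\mG_\epsilon$ be the set of distributions on $[\epsilon,\infty)$. The accuracy of the bound on this class is governed by
\begin{equation}
\label{eq:A}
A(Q)=\sum_{i=1}^d\artanh\sqrt{p_i},\qquad p_i=\frac{\rho_i\epsilon}{1+\rho_i\epsilon}.
\end{equation}

\begin{theorem}
\label{thm:set}
Suppose that Condition A holds.
\begin{itemize}
\item[(a)] $N_*\le N$, with equality if and only if $2J\le d$.
\item[(b)] If $2J<d$, then $\mN=\{N\}$.
\item[(c)] If $2J\ge d$, then $(N_*,\infty)\subseteq\mN\subseteq[N_*,\infty)$.
\item[(d)] If $G\in\mG_\epsilon$, then $N\le N_*\coth^2A(Q)$.
\end{itemize}
\end{theorem}

Thus $N_*=\inf\mN$, and no larger function of the expected counts is a lower bound for every $G$. Under $\rM_{htb}$ with $K\ge4$ and \eqref{eq:generic}, the abundance is identified if and only if $J\le K-1$. This is identification against all heterogeneity distributions, so $J$ need not be known. Without a behavioral response, the corresponding condition is $J\le(K-1)/2$.

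\begin{remark}
\label{rem:plug}
Under $\rM_{htb}$ with $K\ge4$, we may substitute the counts into \eqref{eq:closed}, solve for the $m_i$ by least squares with $d=2K-1$, and apply \eqref{eq:Nstar}. The resulting estimator $\widehat N_*$ needs no iteration and is homogeneous of degree one in the counts. If \eqref{eq:generic} holds and $J\ge K-1$, then ${\bf H}$ is nonsingular and the estimator is a smooth function of the counts near $\mu$. By the delta method, $N^{-1/2}(\widehat N_*-N_*)$ is then asymptotically normal with mean zero.
\end{remark}

The assumption that the response is the same on every occasion is essential for a homogeneous population. Part (a) below is the classical nonidentifiability of the unrestricted model $\rM_{tb}$ (Otis et al., 1978). Part (b) shows that heterogeneity can remove it.

\begin{proposition}
\label{prop:plus}
Consider model $\rM_{htb}^+$ with $K\ge4$.
\begin{itemize}
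\item[(a)] If $J=1$, then $\mN=(\E n,\infty)$.
\item[(b)] If $J\ge2$, then $a_2,\dots,a_{K-1}$ and $b_2,\dots,b_K$ are identified. If \eqref{eq:generic} also holds, then $\mN=\{N\}$ when $J\le K-2$, and $\min\mN=N$ when $J=K-1$.
\end{itemize}
\end{proposition}

\section{Likelihood inference}
\label{sec:inf}

The degree $d$ drops when \eqref{eq:generic} fails, and ${\bf H}$ is singular when there are few latent classes. Both happen in a homogeneous population with no behavioral response. We therefore base inference on a profile deviance, which does not require the degree or the rank to be known.

\subsection{Confidence sets}

For a vector $\mu'$ of expected counts, let
\[
\Delta(\mu')=2\sum_{h\ne\bzero}\{n_h\log(n_h/\mu'_h)-n_h+\mu'_h\}.
\]
For $\epsilon\ge0$ and $t>0$, define
\[
\mI_\epsilon(t)=\bigl\{|\nu'|:\ \Delta\{\mu(\theta',\nu')\}<t\text{ for some }\theta'\in\Theta,\ \nu'\text{ has no mass below }\epsilon\bigr\}.
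\]
The choice $\epsilon=0$ leaves the heterogeneity unrestricted. With $s=2^K-1$, put $\alpha(t)=e^{-t/2}\{et/(2s)\}^s$ for $t>2s$. Note that $N_*/N$ depends only on $(\theta,G)$.

\begin{theorem}
\label{thm:ci}
Consider model $\rM_{htb}$ with $K\ge4$, and fix any $\theta$ and $G$.
\begin{itemize}
\item[(a)] There is a constant $C=C(\theta,G)$ such that, for every $N$ and every $t>2s$, the following hold together with probability at least $1-\alpha(t)$:
\[
\mN\subseteq\mI_0(t),\qquad N_*-C\sqrt{tN}\le\inf\mI_0(t)\le N_*\le N.
\]
For $\epsilon>0$, the set $\mI_\epsilon(t)$ is always bounded. If $G\in\mG_\epsilon$, it contains $N$ with probability at least $1-\alpha(t)$.
\item[(b)] Suppose that $2J\ge d$. Let $[\widetilde N_1,\widetilde N_2]$ be any interval, computed from the counts, that has coverage at least $1-\alpha$ at this $\theta$ for every abundance and every heterogeneity distribution. Then, for every $x>N_*/N$,
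\[
\limsup_{N\to\infty}\pr(\widetilde N_1\le xN)\ge1-\alpha,\qquad
\limsup_{N\to\infty}\pr(\widetilde N_2\ge xN)\ge1-\alpha.
\]
\end{itemize}
\end{theorem}

Part (a) needs neither \eqref{eq:generic} nor a condition on $J$. By part (b), no valid lower limit can converge to anything above the sharp bound, and no valid upper limit can be $O_p(N)$ when $2J\ge d$. The latter statement parallels the result of Mao and Lindsay (2007) for Poisson mixtures.

\subsection{Minimax estimation}

From now on $\epsilon>0$ is known and $\Theta$ is a compact set of positive multipliers. Let $t_n=2^{K+1}\log(e+n)$, and let $\underline N$ and $\overline N$ be the infimum and supremum of $\mI_\epsilon(t_n)$. We propose their harmonic mean,
\[
\widehat N=2\underline N\,\overline N/(\underline N+\overline N),
\]
with $\widehat N=n$ if the set is empty.

We assess an estimator $\widetilde N$ by its largest relative error over populations with size of order $L$:
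\[
\mR_L(\widetilde N;\theta)=\max_{L\le N\le\kappa L}\ \sup_{G\in\mG_\epsilon}\E_{N,\theta,G}\bigl|\widetilde N/N-1\bigr|.
\]
Here $\kappa\ge2(1+\epsilon)/\epsilon$ is any fixed constant. Infima below are over all estimators, including those that use $L$ and the true $\theta$.

\begin{theorem}
\label{thm:minimax}
Suppose that $\Theta$ is compact and satisfies Condition A. For every $\theta\in\Theta$,
\[
\lim_{L\to\infty}\inf_{\widetilde N}\mR_L(\widetilde N;\theta)=\lim_{L\to\infty}\mR_L(\widehat N;\theta)=\sech\{2A(Q)\}.
\]
In particular, this holds for every compact parameter set in model $\rM_{htb}$ with $K\ge4$.
\end{theorem}

Since $\widehat N$ does not use $\theta$, not knowing the time and behavioral effects costs nothing in this limit.

Now compare two populations with the same first-capture probabilities, only one of which responds to capture. They have the same distribution of $n$. The one without a response has $Q=Q_\bzero$, and $Q_\bzero$ divides the polynomial $Q$ of the other. So, under the conditions of the theorem, a behavioral response never increases the limiting minimax error. Under $\rM_{htb}$ with $c\ne1$ it strictly decreases the error, because a history whose first capture is on occasion $K-1$ has $Q_h\ne Q_\bzero$. This holds even for trap-shy animals, which yield fewer recaptures.

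\subsection{Weak behavioral responses}

The limit in Theorem~\ref{thm:minimax} is discontinuous at $c=1$. To describe the transition, we let $c$ approach 1 as the population grows. For each distinct value $a$ among $a_1,\dots,a_K$, let $r_a$ be the number of occasions $k\ge2$ with $a_k=a$. For an integer $j\ge0$, define
\[
Q^{(j)}(u)=\prod_{k=1}^K(1+a_ku)\prod_a(1+au)^{\min(j,r_a)}.
\]

\begin{theorem}
\label{thm:weak}
Consider model $\rM_{htb}$ with $K\ge4$ and compact $\Theta$. Let $\theta_L\in\Theta$ have fixed time effects and behavioral effect $c_L$, with $\delta_L=|c_L-1|\to0$. Suppose that, for an integer $j\ge0$,
\[
L\delta_L^{2j}\to\infty\qquad\text{and}\qquad L\delta_L^{2j+2}\to0,
\]
where $\delta_L^0=1$ and the second condition may be dropped if $j\ge\max_ar_a$. Then
\[
\inf_{\widetilde N}\mR_L(\widetilde N;\theta_L)\to\sech\{2A(Q^{(j)})\}.
\]
If also $L\delta_L^{2j}/\log L\to\infty$, then $\mR_L(\widehat N;\theta_L)$ has the same limit.
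\end{theorem}

When $a_2,\dots,a_K$ are distinct there is a single step. A response with $|c-1|\ll N^{-1/2}$ gives no benefit, and one with $|c-1|\gg N^{-1/2}$ gives all $K-1$ additional moments. When the time effects are all equal, the additional moments arrive one at a time, as $|c-1|$ passes $N^{-1/2},N^{-1/4},\dots,N^{-1/(2K-2)}$.

\section{Numerical study}
\label{sec:num}

The numbers in this section are evaluations of limiting formulas, not simulation results. We take $a_k=1$ and use the behavioral effects $\log c=\pm0.8$ considered by Liu et al.\ (2022). We ask three questions.
\begin{itemize}
\item[] \textit{Question 1.} How badly can Chao's bound fail?
\item[] \textit{Question 2.} How much does a behavioral response reduce the minimax error?
\item[] \textit{Question 3.} How is the reduction lost as the response weakens?
\end{itemize}

\paragraph{Answer to question 1.}
Chao's estimator is $n+F_1^2/(2F_2)$, where $F_i$ is the number of individuals caught exactly $i$ times. In a homogeneous population with $u\to0$, we have $\E F_1\sim NKu$ and $\E F_2\sim NK(K-1)cu^2/2$. Letting first $N\to\infty$ and then $u\to0$, the ratio of the estimator to $N$ tends to $K/\{(K-1)c\}$. This is $2.67$ for $K=6$ and $\log c=-0.8$, and it is unbounded as $c\to0$. In the same populations $N_*=N$.

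\paragraph{Answer to question 2.}
Table~\ref{tab:risk} gives the limit in Theorem~\ref{thm:minimax} when every unmarked individual has capture probability at least $0.05$ on each occasion. In this limit, four occasions with trap-shy animals are about as informative as six occasions with no response.

\begin{table}[ht]
\centering
\caption{Limiting minimax relative error (\%) for $\epsilon=1/19$.}
\label{tab:risk}
\medskip
\begin{tabular}{cccc}
\toprule
$K$ & $c=1$ & $\log c=-0.8$ & $\log c=0.8$\\
\midrule
4 & 31.6 & 12.9 & 4.3\\
6 & 13.0 & 2.8 & 0.45\\
8 & 5.3 & 0.62 & 0.048\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Answer to question 3.}
For $K=4$ and the same $\epsilon$, the regimes $j=0,1,2,3$ of Theorem~\ref{thm:weak} have errors of $31.6\%$, $20.4\%$, $13.0\%$ and $8.3\%$. They are separated by $|c-1|\asymp N^{-1/2}$, $N^{-1/4}$ and $N^{-1/6}$. With equal time effects, the last additional moments therefore need a strong response or a very large population.

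\section{Conclusion and discussion}
\label{sec:con}

In the logistic model, four occasions separate time, an enduring response, and arbitrary heterogeneity. What remains unknown about the abundance is described by Theorem~\ref{thm:set} and measured by Theorem~\ref{thm:minimax}. For penalized methods such as that of Liu et al.\ (2022), the bound $N_*$ is a shrinkage target that remains a lower bound under a behavioral response and omitted covariates. Theorem~\ref{thm:ci} shows that, unless there are few latent classes, an informative upper limit must rest on a further assumption. A lower limit on catchability is one whose effect can be computed exactly.

The results have several limitations. They rely on the logit link and on a behavioral effect that is common to all individuals on the logit scale. The minimax errors are limits for fixed $K$, and should not be read as the accuracy attainable with a few dozen animals. The sets $\mI_\epsilon(t)$ are conservative, and we have not studied their computation. For ephemeral memory (Yang and Chao, 2005), Theorems~\ref{thm:set} and~\ref{thm:minimax} apply when the effects are known or Condition A holds, but we have not verified that condition. Kitazawa (2026) studies the related identification problem for panel data with time effects. It would also be of interest to know whether a trap-specific response adds information in the same way in spatial capture--recapture studies.

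\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

The functions $P_\theta(h\mid u)$ and the elements of $\mV(Q)$ extend continuously to $u\in[0,\infty]$. An individual with $u=\infty$ is caught on every occasion. In some proofs we allow measures to have an atom there, and we write $\delta_u$ for the unit mass at $u$. The notation $\mV(Q)$, $\mV_0(Q)$ and $A(Q)$ applies to any product $Q$ of factors $1+\rho u$ with $\rho>0$.

\subsection*{S1\quad Proof of Proposition~\ref{prop:span}}

We prove a slightly more general statement. Consider a finite binary tree in which each internal node has two children and a multiplier $\lambda>0$. The two children are reached with probabilities $1/(1+\lambda u)$ and $\lambda u/(1+\lambda u)$. Let $Q$ be the least common multiple, over the leaves, of the products of the factors $1+\lambda u$ along the path to the leaf. We claim that the leaf probabilities span $\mV(Q)$.

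We use induction on the depth. The claim is clear for a single leaf. Otherwise, let the root have multiplier $\lambda$, and let its subtrees have polynomials $S_0,S_1$ of degrees $d_0,d_1$. Write their least common multiple as $S=S_0R_0=S_1R_1$, and let $\bar d$ be its degree. Then $Q=(1+\lambda u)S$. By the induction hypothesis, the span of the leaf probabilities is
\[
(R_0\mP_{d_0}+uR_1\mP_{d_1})/Q.
\]
The polynomials $R_0$ and $uR_1$ are coprime. An element common to the two summands is therefore a multiple of $uR_0R_1$ of degree at most $\bar d$. Since $uR_0R_1$ has degree $2\bar d-d_0-d_1+1$, such multiples form a space of dimension $d_0+d_1-\bar d\ge0$. The sum thus has dimension at least
\[
(d_0+1)+(d_1+1)-(d_0+d_1-\bar d)=\bar d+2.
\]
It is contained in $\mP_{\bar d+1}$, so it equals $\mP_{\bar d+1}$. This proves the claim.

At $u=0$ the leaf with no captures has probability 1 and all other leaves have probability 0. Hence the other leaves span $\mV_0(Q)$.

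Under an enduring response, a history with first capture on occasion $j$ has $Q_h=\prod_{k\le j}(1+a_ku)\prod_{k>j}(1+b_ku)$. So $Q$ divides the product in the proposition. Fix $\rho>0$, and let $j$ be the last occasion with $a_j=\rho$, or $j=1$ if there is none. By \eqref{eq:generic}, every $k\ge2$ with $b_k=\rho$ exceeds $j$. This $Q_h$ therefore contains all the factors $1+\rho u$ of the product, and $Q$ equals the product. \qed

\subsection*{S2\quad Two lemmas from approximation theory}

Both lemmas are classical in substance. We include proofs for completeness.

\begin{lemma}
\label{lem:cone}
Let $\Lambda$ be a linear functional on $\mP_d$ with $\Lambda(p)>0$ for every nonzero $p\in\mP_d$ that is nonnegative on $(0,\infty)$. Then $\Lambda$, and every functional close enough to it, is integration against a finitely supported positive measure on $(0,\infty)$.
\end{lemma}

\begin{proof}
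Let $\mathcal C$ be the convex cone generated by the evaluations at points of $(0,\infty)$. Its dual cone consists of the nonnegative polynomials. By compactness of the unit sphere, all functionals near $\Lambda$ are nonnegative on the dual cone, so they lie in the closure of $\mathcal C$. In finite dimensions, a convex set and its closure have the same interior. Hence $\Lambda$ is an interior point of $\mathcal C$.
\end{proof}

\begin{lemma}
\label{lem:cheb}
Let $Q=\prod_{i=1}^d(1+\rho_iu)$ with $d\ge1$, and let $A=A(Q)$.
\begin{itemize}
\item[(a)] There is $T\in\mV(Q)$ with $|T|\le1$ on $[\epsilon,\infty]$, $T\ge0$ on $[0,\epsilon]$, and $T(0)=\cosh(2A)$.
\item[(b)] There are finitely supported measures $\nu_+,\nu_-$ on $[\epsilon,\infty]$ such that $|\nu_+|/|\nu_-|=\coth^2A$ and $\int f\rd\nu_+=\int f\rd\nu_-$ for all $f\in\mV_0(Q)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $u=\epsilon+z^2$ and $B(z)=\prod_{k=1}^d(\sqrt{1+\rho_k\epsilon}+{\rm i}\sqrt{\rho_k}\,z)$, so that $B(z)B(-z)=Q(u)$. Define
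\[
T(u)=\frac{B(z)^2+B(-z)^2}{2Q(u)}.
\]
The numerator is a real even polynomial in $z$ of degree at most $2d$, so $T\in\mV(Q)$. For $z\ge0$ we have $T=\cos\{2\arg B(z)\}$. For $0\le u\le\epsilon$, the numbers $B(\pm z)$ are real, so $T\ge0$. At $u=0$ they are $\prod_k(\sqrt{1+\rho_k\epsilon}\pm\sqrt{\rho_k\epsilon})=e^{\pm A}$, which gives $T(0)=\cosh(2A)$.

(b) As $z$ runs from 0 to $\infty$, $\arg B(z)$ increases from 0 to $d\pi/2$. So there are points $\epsilon=u_0<\dots<u_d=\infty$ with $T(u_i)=(-1)^i$. In the variable $x=u/(1+u)$, the space $\mV(Q)$ consists of the polynomials of degree at most $d$ divided by $\prod_k(1-x+\rho_kx)$, which is positive on $[0,1]$. Lagrange interpolation at the corresponding points $x_0<\dots<x_d$ gives
\[
f(0)=\sum_{i=0}^d(-1)^i\omega_if(u_i),\qquad f\in\mV(Q).
\]
All $\omega_i$ are positive, because $\prod_{k\ne i}x_k/(x_k-x_i)$ has sign $(-1)^i$. Let $\nu_+$ and $\nu_-$ be the sums of $\omega_i\delta_{u_i}$ over even and odd $i$, respectively. They agree on $\mV_0(Q)$. Taking $f=1$ and $f=T$ gives $|\nu_+|-|\nu_-|=1$ and $|\nu_+|+|\nu_-|=\cosh(2A)$, and the ratio follows.
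\end{proof}

\subsection*{S3\quad Proof of Theorem~\ref{thm:effects}}

We first derive two identities that hold for any enduring response and any $\nu$. Directly from the model,
\begin{equation}
\label{eq:tau}
\tau_k=b_k\int\frac{a_1u^2}{(1+a_1u)\prod_{i=2}^K(1+b_iu)}\rd\nu(u),
\end{equation}
so $b_2,\dots,b_K$ are proportional to $\tau_2,\dots,\tau_K$. The probability of first capture on occasion $j$ is $\phi_j(u)=a_ju/\prod_{k\le j}(1+a_ku)$, and it satisfies
\begin{equation}
\label{eq:phi}
\phi_j(u)=(a_j/a_{j+1}+a_ju)\,\phi_{j+1}(u).
\end{equation}
An individual first caught on occasion $j$ or $j+1$ is missed on occasion $j+2$ with probability $1/(1+b_{j+2}u)$. Multiplying \eqref{eq:phi} by this probability and integrating gives
\begin{equation}
\label{eq:cohort}
\mu_{0^{j-1}1*0}=\frac{a_j}{a_{j+1}}\mu_{0^j10}+\frac{a_j}{b_{j+2}}\mu_{0^j11},\qquad 1\le j\le K-2,
\end{equation}
where $0^j$ denotes $j$ zeros. All these expected counts are positive.

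(a) Under $\rM_{htb}$, \eqref{eq:tau} gives $a_k=\xi\tau_k$ for $k\ge2$, with some $\xi>0$. Equation~\eqref{eq:cohort} with $j=2$ becomes
\[
\mu_{01*0}=\frac{\tau_2}{\tau_3}\mu_{0010}+\frac{\tau_2}{c\,\tau_4}\mu_{0011}.
\]
This gives the formula for $c$ and shows that its denominator is positive. With $j=1$ it becomes $\xi\mu_{1*0}=\mu_{010}/\tau_2+\mu_{011}/(c\tau_3)$, which gives the formula for $a_k$.

(b) For $\theta'$ near $\theta$, condition \eqref{eq:generic} still holds. By Proposition~\ref{prop:span}, the $7\times5$ matrix ${\bf C}(\theta')$ has rank 5. By \eqref{eq:tau} and \eqref{eq:cohort}, applied to point masses, every vector $y$ in its range satisfies
\[
a_3'y_{110}=a_2'y_{101},\qquad y_{1*0}=y_{010}/a_2'+y_{011}/(c'a_3').
\]
These two equations are independent, so they define the range.

Given $c'$ near $c$, put $\zeta=a_3/a_2$, $a_2'=\{\mu_{010}+\mu_{011}/(c'\zeta)\}/\mu_{1*0}$ and $a_3'=\zeta a_2'$. Then $\mu$ satisfies both equations, and $\theta'\to\theta$ as $c'\to c$. Hence $\mu={\bf C}(\theta')m'$ for a vector $m'$ that tends to $(m_1,\dots,m_5)^\top$.

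A nonzero element of $\mP_4$ that is nonnegative on $(0,\infty)$ has at most two zeros there. Since $J\ge3$, Lemma~\ref{lem:cone} applies to the functional $p\mapsto N\int up/Q\rd G$ on $\mP_4$. So, for $c'$ near $c$, there is a finitely supported measure $\sigma$ on $(0,\infty)$ with $m_i'=\int u^{i-1}\rd\sigma$, $i=1,\dots,5$. Let $Q'$ be the polynomial of $\theta'$ and set ${\rm d}\nu'=(Q'/u)\rd\sigma$. Then $\mu(\theta',\nu')=\mu$. \qed

\subsection*{S4\quad Proof of Theorem~\ref{thm:set}}

Let $\nu=NG$. By Condition A and Proposition~\ref{prop:span}, a pair $(\theta',\nu')$ is compatible if and only if $\theta'=\theta$ and $\nu'$ agrees with $\nu$ on $\mV_0(Q)$.

(a) Put $m_0=\int Q^{-1}\rd\nu$, so that $N=m_0+\sum_iq_im_i$. By least squares,
\begin{equation}
\label{eq:ls}
\min_{p\in\mP_\ell,\ p(0)=1}\int\frac{p^2}{Q}\rd\nu=m_0-{\bf v}^\top{\bf H}^-{\bf v}=N-N_*.
\end{equation}
The minimum is zero if and only if some such $p$ vanishes on the support of $G$, that is, $J\le\ell$. This proves (a).

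For a minimizer $p_*$, let $f_*=1-p_*^2/Q$. Then
\begin{equation}
\label{eq:fstar}
f_*\in\mV_0(Q),\qquad f_*\le1,\qquad\int f_*\rd\nu=N_*.
\end{equation}
Every compatible $\nu'$ therefore satisfies $|\nu'|\ge\int f_*\rd\nu'=N_*$.

(b) Take $p_*$ of degree $J$, vanishing on the support of $G$. Since $2J+1\le d$, the function $up_*^2/Q$ lies in $\mV_0(Q)$, and its $\nu$-integral is zero. A compatible $\nu'$ is thus carried by the zeros of $p_*$, where $f_*=1$. Hence $|\nu'|=N_*=N$.

(c) Let $M>N_*$. Define $\Lambda$ on $\mP_d$ by $\Lambda(p)=\int p/Q\rd\nu+(M-N)p(0)$. By the Markov--Luk\'acs theorem, every element of $\mP_d$ that is nonnegative on $(0,\infty)$ is a sum of terms $p^2$ and $up^2$, each of degree at most $d$ (Schm\"udgen, 2017, Chapter 3). We check that $\Lambda$ is positive on each nonzero term.
\begin{itemize}
\item For $up^2$, the polynomial $p$ has at most $(d-1)/2<J$ zeros, so $\Lambda(up^2)>0$.
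\item For $p^2$ with $p(0)=0$, it has at most $\ell-1<J$ positive zeros, so $\Lambda(p^2)>0$.
\item For $p^2$ with $p(0)\ne0$, \eqref{eq:ls} gives $\Lambda(p^2)\ge p(0)^2(M-N_*)>0$.
\end{itemize}
By Lemma~\ref{lem:cone}, $\Lambda$ is integration against a finitely supported measure $\sigma$ on $(0,\infty)$. The measure ${\rm d}\nu'=Q\rd\sigma$ agrees with $\nu$ on $\mV_0(Q)$ and has mass $\Lambda(Q)=M$.

(d) With $T$ from Lemma~\ref{lem:cheb}, let $f=1-(1+T)/\{1+T(0)\}$. Then $f\in\mV_0(Q)$, $f\le1$ on $(0,\infty)$, and $f\ge\tanh^2A(Q)$ on $[\epsilon,\infty)$. Every compatible $\nu'$ has $|\nu'|\ge\int f\rd\nu\ge N\tanh^2A(Q)$. Since $N_*=\inf\mN$ by (a)--(c), the result follows. \qed

\subsection*{S5\quad Proof of Proposition~\ref{prop:plus}}

(a) Every compatible mass exceeds $\E n$. Conversely, let $G=\delta_u$ and $M>\E n$, and let $g_j$ be the expected number first caught on occasion $j$. Give a homogeneous population of mass $M$ the first-capture probabilities $g_j/(M-\sum_{i<j}g_i)\in(0,1)$ and the original recapture probabilities. This population belongs to $\rM_{htb}^+$ and has expected counts $\mu$.

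(b) Drop the normalization $a_1=1$ for the moment. By \eqref{eq:tau}, we may rescale $u$ in each compatible pair so that $b_k=\tau_k$ for all $k\ge2$. Let $R=(1+b_3u)(1+b_4u)$, $x_i=\int u^i\phi_2/R\rd\nu$ and $y_i=\int u^i\phi_1/R\rd\nu$. These are determined by the expected counts:
\[
x_0=\mu_{0100},\quad x_1=\frac{\mu_{0110}}{b_3},\quad x_2=\frac{\mu_{0111}}{b_3b_4},\quad y_0=\mu_{1*00},\quad y_1=\frac{\mu_{1*10}}{b_3}.
\]
By \eqref{eq:phi}, $y_i=(a_1/a_2)x_i+a_1x_{i+1}$ for $i=0,1$. Since $J\ge2$, the Cauchy--Schwarz inequality gives $x_0x_2>x_1^2$. The two equations therefore determine $a_1$ and $a_2$. Equation~\eqref{eq:cohort} with $j=2,\dots,K-2$ then determines $a_3,\dots,a_{K-1}$ in turn. Restoring $a_1=1$ proves the first statement.

Now merge the histories $0^K$ and $0^{K-1}1$ into one leaf. The resulting tree does not involve $a_K$, so it is the same for all compatible pairs. Under \eqref{eq:generic}, the last argument of Section S1 shows that its polynomial is
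\[
\bar Q=\prod_{k=1}^{K-1}(1+a_ku)\prod_{k=2}^K(1+b_ku),
\]
of degree $2K-2$. By the claim in Section S1, all compatible measures agree on $\mV_0(\bar Q)$.

Let $p$ have degree $J$, vanish on the support of $G$, and satisfy $p(0)=1$. If $J\le K-1$, then $1-p^2/\bar Q\in\mV_0(\bar Q)$, so $|\nu'|\ge\int(1-p^2/\bar Q)\rd\nu'=N$. If $J\le K-2$, then also $up^2/\bar Q\in\mV_0(\bar Q)$. In that case $\nu'$ is carried by the zeros of $p$, and $|\nu'|=N$. \qed

\subsection*{S6\quad Proof of Theorem~\ref{thm:ci}}

We use the following result of Agrawal (2020). Let $\widehat\pi$ be the empirical distribution of $N$ independent draws from a distribution $\pi$ on $s+1$ points. Then $\pr\{2N\,{\rm KL}(\widehat\pi\,\|\,\pi)\ge t\}\le\alpha(t)$ for all $t>2s$. Our $\Delta(\mu)$ is this statistic with the nonnegative term for $h=\bzero$ removed. Hence
\begin{equation}
\label{eq:cover}
\pr\{\Delta(\mu)\ge t\}\le\alpha(t).
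\end{equation}

Next, $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, so $\Delta(\mu')<t$ implies $\sum_h(\sqrt{n_h}-\sqrt{\mu_h'})^2<t/2$. The triangle and Cauchy--Schwarz inequalities then give
\begin{equation}
\label{eq:close}
\|\mu'-\mu\|_1\le\sqrt{2t}\,(2\sqrt N+\sqrt{2t})\le5\sqrt{tN}\qquad\text{if }\Delta(\mu)<t,\ \Delta(\mu')<t,\ t\le N.
\end{equation}
If $\nu'$ has no mass below $\epsilon>0$, the first occasion alone gives $\|\mu(\theta',\nu')\|_1\ge|\nu'|\epsilon/(1+\epsilon)$. Therefore
\begin{equation}
\label{eq:bounded}
M\le(1+1/\epsilon)(\sqrt n+\sqrt{t/2})^2\qquad\text{for all }M\in\mI_\epsilon(t).
\end{equation}

The next lemma allows a fitted $\theta'$ to be replaced by the true $\theta$.

\begin{lemma}
\label{lem:stable}
Consider $\rM_{htb}$ with $K\ge4$. Fix $\theta_0$ and a distribution $G_0\ne\delta_\infty$ on $(0,\infty]$. There are $\eta,C>0$ such that, whenever $\mu(\theta,\nu)$ and $\mu(\theta',\nu')$ are both within $\eta$ of $\mu(\theta_0,G_0)$,
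\[
\|\mu(\theta,\nu')-\mu(\theta,\nu)\|_1\le C\|\mu(\theta',\nu')-\mu(\theta,\nu)\|_1.
\]
\end{lemma}

\begin{proof}
An atom at $\infty$ does not affect the counts in \eqref{eq:closed}. By that formula, the logarithms of the multipliers are Lipschitz functions of the expected counts in a ball around $\mu(\theta_0,G_0)$. Each one-step log probability in \eqref{eq:model} has derivative at most 1 in absolute value with respect to $\log\lambda_k$. Hence, for all $h$ and $u$,
\[
|\log P_{\theta}(h\mid u)-\log P_{\theta'}(h\mid u)|\le\beta:=C_1\|\mu(\theta',\nu')-\mu(\theta,\nu)\|_1.
\]
It follows that $\|\mu(\theta,\nu')-\mu(\theta',\nu')\|_1\le(e^\beta-1)\|\mu(\theta',\nu')\|_1\le C_2\beta$. The triangle inequality completes the proof.
\end{proof}

(a) Suppose that $\Delta(\mu)<t$, which has probability at least $1-\alpha(t)$ by \eqref{eq:cover}. Every compatible pair has deviance $\Delta(\mu)$. So $\mN\subseteq\mI_0(t)$ and $\inf\mI_0(t)\le N_*$. Likewise, $N\in\mI_\epsilon(t)$ if $G\in\mG_\epsilon$. Boundedness is \eqref{eq:bounded}.

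Write the function in \eqref{eq:fstar} as $f_*=\sum_{h\ne\bzero}w_hP_\theta(h\mid\cdot)$, with weights that depend only on $(\theta,G)$. Let $(\theta',\nu')$ have deviance below $t$. There is $\eta_1=\eta_1(\theta,G)\in(0,1)$ such that, for $t\le\eta_1N$, \eqref{eq:close} allows Lemma~\ref{lem:stable} to be applied to $(\theta,G)$ and $(\theta',\nu'/N)$. Then
\[
|\nu'|\ge\int f_*\rd\nu'=\sum_{h\ne\bzero}w_h\mu_h(\theta,\nu')\ge N_*-C\sqrt{tN}.
\]
For $t>\eta_1N$, the bound $|\nu'|\ge N_*-C\sqrt{tN}$ is trivial once $C\ge\eta_1^{-1/2}$.

(b) Choose $x'$ and $x''$ with $N_*/N<x'<x''<x$. By Theorem~\ref{thm:set}(c), there is a distribution $G'$ with $\mu(\theta,x'G')=\mu(\theta,G)$. Consider a population of size $N\sim{\rm Poisson}(L)$ drawn from $G$, and one of size $N'\sim{\rm Poisson}(x'L)$ drawn from $G'$. In both, the counts are independent Poisson variables with the same means.

Coverage in the second population gives $\pr(\widetilde N_1\le x''L)\ge1-\alpha-o(1)$ as $L\to\infty$. The same inequality then holds in the first, where $x''L\le xN$ with probability tending to one. Thus the Poisson average over $N$ of $\pr_N(\widetilde N_1\le xN)$ is at least $1-\alpha-o(1)$, which proves the first claim. The second follows in the same way with $x<x''<x'$. \qed

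\subsection*{S7\quad Proofs of Theorems~\ref{thm:minimax} and~\ref{thm:weak}}

We begin with one lemma for the lower bounds and one for the upper bounds.

\begin{lemma}
\label{lem:lower}
Let $S_L$ be a product of factors $1+\rho u$, $\rho>0$, that includes $1+u$. Suppose that for each $h\ne\bzero$ there is $g_{hL}\in\mV_0(S_L)$ with
\[
|P_{\theta_L}(h\mid u)-g_{hL}(u)|\le\eta_LP_{\theta_L}(h\mid u)\quad\text{for all }u>0,
\]
where $L\eta_L^2\to0$. Then $\inf_{\widetilde N}\mR_L(\widetilde N;\theta_L)\ge\sech\{2A(S_L)\}-o(1)$.
\end{lemma}

\begin{proof}
For fixed $N$, the risk is a polynomial in the history probabilities. So $\mR_L$ is unchanged if $G$ is allowed an atom at $\infty$.

Take $\nu_\pm$ from Lemma~\ref{lem:cheb} for $S_L$, scaled so that $|\nu_-|=3L/2$. Since $1+u$ divides $S_L$, we have $\coth^2A(S_L)\le(1+\epsilon)/\epsilon$, and so $|\nu_+|\le3\kappa L/4$. Draw $N_\pm\sim{\rm Poisson}(|\nu_\pm|)$ individuals from $\nu_\pm/|\nu_\pm|$. The counts are independent Poisson variables with means $\mu_h^\pm=\mu_h(\theta_L,\nu_\pm)$. The two measures agree on $g_{hL}$, so $|\mu_h^+-\mu_h^-|\le\eta_L(\mu_h^++\mu_h^-)$. Consequently,
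\[
\sum_{h\ne\bzero}\Bigl(\sqrt{\mu_h^+}-\sqrt{\mu_h^-}\Bigr)^2\le\sum_{h\ne\bzero}\frac{(\mu_h^+-\mu_h^-)^2}{\mu_h^++\mu_h^-}\le2\kappa L\eta_L^2\to0.
\]
The Hellinger affinity of the two laws of the counts is the exponential of minus half the left side. We can therefore couple the two experiments so that the counts agree with probability tending to one.

Let $F$ be the event that the counts agree and that $N_\pm$ are within $L^{2/3}$ of $|\nu_\pm|$. Then $\pr(F)\to1$. On $F$, both sizes lie in $[L,\kappa L]$ for large $L$, and any estimator satisfies
\[
N_+|\widetilde N/N_+-1|+N_-|\widetilde N/N_--1|\ge N_+-N_-.
\]
Taking expectations over $F$ gives
\[
(|\nu_+|+|\nu_-|+2L^{2/3})\,\mR_L(\widetilde N;\theta_L)\ge(|\nu_+|-|\nu_-|-2L^{2/3})\pr(F).
\]
Finally, $(|\nu_+|-|\nu_-|)/(|\nu_+|+|\nu_-|)=\sech\{2A(S_L)\}$.
\end{proof}

We treat two versions of the estimator together. The first is $\widehat N$ itself, for which we set $t_L^*=\log L$. The second replaces $t_n$ by a nonrandom threshold $t_L^*\le\log L$ with $t_L^*\to\infty$.

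Call a sequence $(G_L,\theta_L',\nu_L')$ \emph{admissible} if $G_L\in\mG_\epsilon$, $\theta_L'\in\Theta$, $\nu_L'$ has no mass below $\epsilon$, and
\[
\|\mu(\theta_L',\nu_L')-\mu(\theta_L,G_L)\|_1=O\{(t_L^*/L)^{1/2}\}.
\]
The masses $|\nu_L'|$ of such a sequence are bounded, by the inequality preceding \eqref{eq:bounded}.

\begin{lemma}
\label{lem:upper}
Let $f$ be continuous with $|f-1|\le r$ on $[\epsilon,\infty]$. Suppose that
\begin{equation}
\label{eq:need}
\int f\rd\nu_L'-\int f\rd G_L\to0
\end{equation}
for every admissible sequence. Then $\limsup_L\mR_L(\widehat N;\theta_L)\le r$.
\end{lemma}

\begin{proof}
Take any $N=N_L\in[L,\kappa L]$ and $G_L\in\mG_\epsilon$. By \eqref{eq:bounded}, $\widehat N/N$ is bounded. The count $n$ is stochastically larger than a binomial variable with parameters $N$ and $\epsilon/(1+\epsilon)$, so the threshold tends to infinity in probability. By \eqref{eq:cover}, the event $F$ that $\Delta(\mu)$ is below the threshold has probability tending to one. On $F$ we have $\underline N\le N\le\overline N$, and hence
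\begin{equation}
\label{eq:loss}
|\widehat N/N-1|\le(\overline N-\underline N)/(\overline N+\underline N).
\end{equation}

Let $\bar t=O(t_L^*)$ be the largest possible value of the threshold. Consider all pairs $(\theta',\nu')$, with $\theta'\in\Theta$ and no mass below $\epsilon$, such that $\|\mu(\theta',\nu')-\mu(\theta_L,G_L)\|_1\le5(\bar t/N)^{1/2}$. Let $M_L^-\le1\le M_L^+$ be the infimum and supremum of their masses. By \eqref{eq:close}, for large $L$ we have $M_L^-\le\underline N/N\le\overline N/N\le M_L^+$ on $F$.

Each such $\nu'$ satisfies $\bigl||\nu'|-\int f\rd\nu'\bigr|\le r|\nu'|$. Apply \eqref{eq:need} to two sequences whose masses are within $1/L$ of $M_L^+$ and $M_L^-$. This gives
\[
M_L^+-M_L^-\le r(M_L^++M_L^-)+o(1).
\]
So the right side of \eqref{eq:loss} is at most $r+o(1)$ on $F$, and the lemma follows.
\end{proof}

By compactness, it suffices to verify \eqref{eq:need} along subsequences on which $\theta_L\to\theta_0$, $\theta_L'\to\theta'$, and $G_L\to G_0$ and $\nu_L'\to\nu'$ weakly on $[\epsilon,\infty]$. The history probabilities are jointly continuous on $\Theta\times[\epsilon,\infty]$, so
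\begin{equation}
\label{eq:limit}
\mu(\theta',\nu')=\mu(\theta_0,G_0).
\end{equation}
If $G_0=\delta_\infty$, the only nonzero expected count is that of the all-ones history, and it equals 1. Then $\nu'=\delta_\infty$ and \eqref{eq:need} holds. We may therefore assume below that $G_0\ne\delta_\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The lower bound is Lemma~\ref{lem:lower} with $S_L=Q$ and $\eta_L=0$.

For the upper bound, take $T$ from Lemma~\ref{lem:cheb} and let $f=1-T/T(0)$. Then $f\in\mV_0(Q)$ and $|f-1|\le\sech\{2A(Q)\}$ on $[\epsilon,\infty]$. In \eqref{eq:limit}, where now $\theta_0=\theta$, the histories containing both a 0 and a 1 have positive expected counts, and atoms at $\infty$ do not contribute to them. Condition A, applied to the restrictions of $\nu'$ and $G_0$ to $[\epsilon,\infty)$, gives $\theta'=\theta$. Proposition~\ref{prop:span} and \eqref{eq:limit} then give $\int f\rd\nu'=\int f\rd G_0$. This proves \eqref{eq:need}, and Lemma~\ref{lem:upper} applies.
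\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Write $c=c_L$ and $\delta=\delta_L$. Let $e_a$ be the number of occasions $k\ge1$ with $a_k=a$, and put $x_a=1/(1+au)$ and $y_a=1/(1+cau)$.

\emph{Lower bound.} The probability of a history is a monomial in $u$ times $\prod_ax_a^{e_a-l_a}y_a^{l_a}$. Here $l_a\le r_a$ is the number of occasions after the first capture on which $a_k=a$. We have
\[
y_a^{l_a}=x_a^{l_a}\{1+(c-1)(1-x_a)\}^{-l_a},\qquad0\le1-x_a\le1.
\]
For each $a$ with $r_a>j$, replace the last factor by its Taylor polynomial of degree $j$ in $(c-1)(1-x_a)$. Leave the other factors unchanged. The resulting function $g_{hL}$ has relative error $\eta_L=O(\delta^{j+1})$ uniformly in $u$, and $\eta_L=0$ if $j\ge\max_ar_a$. For $h\ne\bzero$, it vanishes at 0 and is bounded at $\infty$. Its denominator divides
\[
S_L=\prod_{k=1}^K(1+a_ku)\prod_{a:\,r_a>j}(1+au)^j\prod_{a:\,r_a\le j}(1+cau)^{r_a}.
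\]
Thus $g_{hL}\in\mV_0(S_L)$. Since $A(S_L)\to A(Q^{(j)})$, Lemma~\ref{lem:lower} gives the lower bound.

\emph{Upper bound.} Say that a sequence of functions has \emph{cost} $O(\beta_L)$ if it can be written as $\sum_hw_{hL}P_{\theta_L}(h\mid\cdot)$, summed over all histories, with $\max_h|w_{hL}|=O(\beta_L)$.

Fix a history $h$, and consider the probabilities of its initial segments of lengths $k=0,\dots,K$. They lie in $\mV(Q_h)$. Their reduced denominators are nested, and the $k$th has degree exactly $k$, so they form a basis of $\mV(Q_h)$. This basis depends continuously on $\theta$, and each of its elements is a sum of history probabilities. Since $\theta_L$ converges, any sequence $p_L/Q_h$, with $p_L\in\mP_K$ having bounded coefficients, has cost $O(1)$.

Taking $h=\bzero$ shows that $x_a^l$ has cost $O(1)$ for $0\le l\le e_a$. For $0\le l\le r_a$, there is a history in which exactly $l$ of the occasions with $a_k=a$ follow the first capture. So $x_a^{e_a-l}y_a^l$ also has cost $O(1)$. By the binomial theorem, for $1\le i\le\min(j,r_a)$,
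\[
x_a^{e_a-i}\Bigl(\frac{x_a-y_a}{c-1}\Bigr)^i=x_a^{e_a-i}(1-x_a)^iy_a^i
\]
has cost $O(\delta^{-i})$. It converges to $x_a^{e_a}(1-x_a)^i$ uniformly on $[0,\infty]$.

These limits, together with the powers $x_a^l$, $l\le e_a$, span the polynomials in $x_a$ of degree at most $e_a+\min(j,r_a)$. By partial fractions, the sum of these spaces over $a$ is $\mV(Q^{(j)})$. Every element of $\mV(Q^{(j)})$ is therefore a uniform limit of functions with cost $O(\delta^{-j})$.

Apply this to $f=1-T/T(0)$, where $T$ is the function of Lemma~\ref{lem:cheb} for $Q^{(j)}$. In the approximating sequence, the weight of $h=\bzero$ is the value at $u=0$. It tends to $f(0)=0$, so this term may be dropped. We obtain $f_L=\sum_{h\ne\bzero}w_{hL}P_{\theta_L}(h\mid\cdot)$ with $f_L\to f$ uniformly and $\max_h|w_{hL}|=O(\delta^{-j})$. For an admissible sequence with $G_L\to G_0\ne\delta_\infty$, Lemma~\ref{lem:stable} gives
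\[
\Bigl|\int f_L\rd\nu_L'-\int f_L\rd G_L\Bigr|
\le\max_h|w_{hL}|\,\|\mu(\theta_L,\nu_L')-\mu(\theta_L,G_L)\|_1
=O\Bigl\{\Bigl(\frac{t_L^*}{L\delta^{2j}}\Bigr)^{1/2}\Bigr\}.
\]
The masses are bounded and $f_L\to f$ uniformly, so \eqref{eq:need} holds whenever $L\delta^{2j}/t_L^*\to\infty$. Lemma~\ref{lem:upper} then applies with $r=\sech\{2A(Q^{(j)})\}$. The nonrandom threshold $t_L^*=\min\{\log L,(L\delta^{2j})^{1/2}\}$ gives the minimax upper bound, and $t_L^*=\log L$ gives the statement for $\widehat N$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory} 66, 6297--6302.

Aleshin-Guendel, S. (2020). On the identifiability of latent class models for multiple-systems estimation. arXiv:2008.09865.

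Alho, J. M. (1990). Logistic regression in capture--recapture models. \emph{Biometrics} 46, 623--635.

Bartolucci, F. and F. Pennoni (2007). A class of latent Markov models for capture--recapture data allowing for time, heterogeneity, and behavior effects. \emph{Biometrics} 63, 568--578.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Borwein, P. and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.

Chao, A. (1987). Estimating the population size for capture--recapture data with unequal catchability. \emph{Biometrics} 43, 783--791.

Chao, A., P. S. F. Yip, S.-M. Lee, and W. Chu (2001). Population size estimation based on estimating functions for closed capture--recapture models. \emph{Journal of Statistical Planning and Inference} 92, 213--232.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

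Dobronyi, C., J. Gu, K. Kim, and T. M. Russell (2026). Identification of dynamic panel logit models with fixed effects. arXiv:2104.04590 (first version 2021).

Farcomeni, A. and L. Tardella (2012). Identifiability and inferential issues in capture--recapture experiments with heterogeneous detection probabilities. \emph{Electronic Journal of Statistics} 6, 2602--2626.

Forcina, A. and F. Bartolucci (2021). Estimating the size of a closed population by modeling latent and observed heterogeneity. arXiv:2106.03811.

Holzmann, H., A. Munk, and W. Zucchini (2006). On identifiability in capture--recapture models. \emph{Biometrics} 62, 934--936.

Honor\'e, B. E. and M. Weidner (2020). Moment conditions for dynamic panel logit models with fixed effects. arXiv:2005.05942.

Huggins, R. M. (1989). On the statistical analysis of capture experiments. \emph{Biometrika} 76, 133--140.

Huggins, R. M. (2001). A note on the difficulties associated with the analysis of capture--recapture experiments with heterogeneous capture probabilities. \emph{Statistics \& Probability Letters} 54, 147--152.

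Kitazawa, Y. (2026). Linear estimations of dynamic fixed effects logit models only with time effects. arXiv:2604.24150.

Link, W. A. (2003). Nonidentifiability of population size from capture--recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.

Liu, Y., P. Li, and Y. Liu (2022). Penalized empirical likelihood estimation and EM algorithms for closed-population capture--recapture models. arXiv:2208.05635.

Liu, Y., P. Li, and J. Qin (2017). Maximum empirical likelihood estimation for abundance in a closed population from capture--recapture data. \emph{Biometrika} 104, 527--543.

Mao, C. X. (2007). Estimating population sizes for capture--recapture sampling with binomial mixtures. \emph{Computational Statistics \& Data Analysis} 51, 5211--5219.

Mao, C. X. and B. G. Lindsay (2007). Estimating the number of classes. \emph{Annals of Statistics} 35, 917--930.

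Otis, D. L., K. P. Burnham, G. C. White, and D. R. Anderson (1978). Statistical inference from capture data on closed animal populations. \emph{Wildlife Monographs} 62, 3--135.

Pledger, S. (2000). Unified maximum likelihood estimates for closed capture--recapture models using mixtures. \emph{Biometrics} 56, 434--442.

Rasch, G. (1960). \emph{Probabilistic Models for Some Intelligence and Attainment Tests}. Danish Institute for Educational Research.

Rivest, L.-P. and S. Baillargeon (2007). Applications and extensions of Chao's moment estimator for the size of a closed population. \emph{Biometrics} 63, 999--1006.

Schm\"udgen, K. (2017). \emph{The Moment Problem}. Springer.

Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47, 857--883.

Yang, H.-C. and A. Chao (2005). Modeling animals' behavioral response by Markov chain models for capture--recapture experiments. \emph{Biometrics} 61, 1010--1017.

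\endgroup

\end{document}
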